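# Passive Value Iteration Without Noise: A Short Proof of the Guarantees for Action-Free Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2024) state that, in linear MDPs with identifiable dynamics, action-free data determine the optimal value function up to an error linear in the dimension $d$. Their proof uses uniform concentration and reaches only $d^{3/2}$. We give a short deterministic proof of the stated rate, with no logarithmic factor. The key observation is that a state-to-state Bellman target is a function of the transition on which it is regressed, so the regression has no noise. For the original algorithm, we need the linearity property from which the original proof starts, and we show that the theorem can fail without it. After a small change to the backup, the same proof covers every linear MDP with identifiable dynamics. We also derive the accompanying online bound for one-step regret, and show that it is false for the policy regret in which it was stated.

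## 1. Introduction

Passive reinforcement learning (RL) uses recorded state sequences, without actions, to speed up later online learning. The main theoretical result of Wu et al. (2024) is that pessimistic value iteration on $N$ passive transitions with coverage coefficient $C$ returns $\widehat V$ satisfying, with high probability,

$$|\widehat V(s,g)-V^\star(s,g)|\le \frac{2c\,r_{\max}}{(1-\gamma)^2}\sqrt{\frac{d^2\zeta}{NC}}\quad\text{for all }s,g. \tag{1}$$

Here $c$ is a constant and $\zeta$ is logarithmic. We prefix their numbering with "W": Equation 1 is Theorem W3.2, and the regret bound deduced from it is Theorem W3.3.

Their proof, the only one we know, combines a self-normalized martingale inequality, a bound on the fitted weights, and a cover of the value class. It yields $d^3$ under the root and refers to Xiong et al. (2022) for the improvement to $d^2$.

We observe that **the noise term controlled by these tools is identically zero**. Only the ridge bias remains. Equation 1 then follows, with $c=\zeta=1$, from one induction and two uses of the Cauchy–Schwarz inequality. The proof invokes no other result beyond the Bellman equation.

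The printed statements need the following corrections.

1. The coverage inequality in Definition W2.2 is reversed. We take the direction used in the original proof.
2. The original proof treats Bellman targets as linear in the transition features. This does not follow from the linear MDP assumption, and without it Theorem W3.2 is false (Proposition 3.4). We prove Equation 1 for the original backup under this hypothesis, and for a simpler backup without it.
3. Theorem W3.3 is false for policy regret, whatever the algorithm (Proposition 3.5). We prove its bound for one-step regret, which is the quantity its bandit reduction addresses. For policy regret we obtain only a weaker bound (Proposition 3.6).

### 1.1. Related Work

**Offline RL.** The Bellman comparison and the trace bound in our proof come from the analysis of pessimism by Jin et al. (2021), which Wu et al. follow. Xiong et al. (2022) save a factor $\sqrt d$ in episodic MDPs through a reference-advantage decomposition. They need a covariance matrix bounded away from singularity and a minimum sample size. We need neither.

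**Passive RL and Noiseless Regression.** Edwards et al. (2020) study values of state pairs, and Song et al. (2024) analyze observation-only data under different assumptions. The ridge bias bound is standard (Abbasi-Yadkori et al., 2011) and already appears as Equation W34. Mhammedi et al. (2026) use noiseless regression when transitions are deterministic. Our contribution is to notice that the bias is the entire error in passive value iteration, even when transitions are stochastic.

**Online RL.** Using a learned value to shorten the horizon is the idea behind potential-based shaping (Ng et al., 1999) and heuristic-guided RL (Cheng et al., 2021). Our online proof is the linear bandit argument of Abbasi-Yadkori et al. (2011), written out in full. Our lower bound uses the two-state construction of Jaksch et al. (2010), adapted to discounting by Liu & Su (2020) and He et al. (2021). We add only that passive data cannot distinguish its instances.

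## 2. Preliminary

Consider a goal-conditioned MDP $(\mathcal S,\mathcal A,\mathcal G,\mathcal P,r,\gamma)$ with $r(s,g)\in[0,r_{\max}]$, and put $V_{\max}=r_{\max}/(1-\gamma)$. We fix a goal and suppress it. Functions are measurable, and maxima over actions are attained. The dataset consists of transitions $(s_i,s_i')_{i=1}^N$. The learner can evaluate $r$ at any state it observes. We write $\|x\|_M=\sqrt{x^\top Mx}$ and

$$(\mathbb TV)(s,s')=r(s)+\gamma V(s'),\qquad (\mathcal BV)(s)=r(s)+\gamma\max_a(\mathcal PV)(s,a).$$

If $P^\star$ is the transition kernel of an optimal policy $\pi^\star$, then $V^\star=\mathcal BV^\star=r+\gamma P^\star V^\star$.

**Two notions of regret.** For policies $\pi_t$ and actions $a_t\sim\pi_t(\cdot|s_t)$, the policy regret and the one-step regret are

$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[V^\star(s_t)-V^{\pi_t}(s_t)\big],\qquad \mathrm{Reg}_1(T)=\sum_{t=1}^T\big[V^\star(s_t)-Q^\star(s_t,a_t)\big].$$

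### 2.1. Linear MDP

**Definition 2.1 (Linear MDP).** There are known features $\psi(s,a),\varphi(s)\in\mathbb R^d$ of norm at most $1$ such that $\mathcal P(s'|s,a)=\psi(s,a)^\top\mu(s')$ and $r(s)=\varphi(s)^\top\theta$. The unknown parameters satisfy $\int\|\mu(s')\|\,ds'\le\sqrt d$ and $\|\theta\|\le\sqrt d$.

Let $\phi(s,s')\in\mathbb R^d$ be a bounded transition feature, and put $\phi_i=\phi(s_i,s_i')$. Define the discounted distribution of optimal transitions by

$$\rho_s=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_{\pi^\star}\big((s_t,s_{t+1})\mid s_0=s\big).$$

**Definition 2.2 (Coverage).** The dataset has coverage $C>0$ if, for every state and goal,

$$\frac1N\sum_{i=1}^N\phi_i\phi_i^\top\succeq C\,\mathbb E_{\rho_s}[\phi\phi^\top]. \tag{2}$$

Equation W4 has the opposite direction, which becomes easier to satisfy as the data become less informative. The event $\mathcal E^\dagger$ in the original proof has the direction of Equation 2. We place $C$ so that it appears in the denominator, as in Theorem W3.2. Coverage at each separate time $t$ implies Equation 2 by averaging.

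## 3. Theoretical Analysis

We first recall the assumption and the algorithm of Wu et al.

**Definition 3.1 (Identifiable Dynamics).** At each state $s$, the learner knows a family $\{P_z(\cdot|s)\}_{z\in\mathcal Z}$ that equals $\{\mathcal P(\cdot|s,a)\}_{a\in\mathcal A}$ as a set. It need not know which action produces which distribution.

**Learning Passive Value Functions.** Define the Gram matrix, the ridge fit of a function $f(s,s')$, and the penalty by

$$\Lambda=\lambda I+\sum_i\phi_i\phi_i^\top,\qquad \Pi f=\phi^\top\Lambda^{-1}\sum_i\phi_if(s_i,s_i'),\qquad \Gamma=\beta\|\phi\|_{\Lambda^{-1}}.$$

Starting from $V_0=0$, iterate

$$V_{k+1}(s)=\Big[\max_z\mathbb E_{s'\sim P_z(\cdot|s)}\big(\widehat{\mathbb T}V_k-\Gamma\big)(s,s')\Big]_+ . \tag{3}$$

The output is $\widehat V=\limsup_kV_k$, which is the limit whenever the iteration converges. The positive part enforces the range presupposed in Equation W36. Theorem 3.2 and its proof also hold without it. We treat two backups together.

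**(A) The original backup.** Take $\widehat{\mathbb T}V=\Pi\mathbb TV$ and $\lambda=1$. In this case we assume that, for every iterate,

$$\mathbb TV_k=\phi^\top\nu_k\quad\text{with}\quad\|\nu_k\|\le V_{\max}\sqrt d. \tag{L}$$

This is the starting point of the original concentration argument (Equation W33). Lemma WF.3 asserts it for all $V:\mathcal S\to[0,V_{\max}]$, which would force $|\mathcal S|\le d$.

**(B) The reward-only backup.** Take $\widehat{\mathbb T}V=\Pi r+\gamma V(s')$, with $\phi(s,s')=\varphi(s)$ and $\lambda=V_{\max}^2$. The term $\gamma V(s')$ is already known, so it is not fitted. This case needs no hypothesis (L). Its coverage requirement is also no stronger than the original one, because $\varphi(s)$ is the first block of the feature specified in Equation W48:

$$\big(\varphi(s),\ \psi(s',\pi^\star(s'))\big). \tag{4}$$

**Online Learning.** At time $t$, the learner observes the advantage estimate $y_t=r(s_t)+\gamma\widehat V(s_{t+1})-\widehat V(s_t)$. Equation W18 regresses it on a state-action feature that is not defined there. We use

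$$x(s,a)=\frac1{\sqrt2}\Big(\psi(s,a),\ \frac{r(s)-\widehat V(s)}{V_{\max}}\Big)\in\mathbb R^m,\qquad m=d+1.$$

Put $x_t=x(s_t,a_t)$, $\Sigma_t=I+\sum_{i<t}x_ix_i^\top$ and $\widehat w_t=\Sigma_t^{-1}\sum_{i<t}x_iy_i$. For a confidence level $\xi\in(0,1]$, let $L=\log(3T/\xi)$ and $b=3V_{\max}\sqrt{mL}$. After an arbitrary first action, the learner follows

$$\pi_t(s)\in\arg\max_a\Big\{x(s,a)^\top\widehat w_t+b\|x(s,a)\|_{\Sigma_t^{-1}}\Big\}. \tag{5}$$

### 3.1. Theoretical Guarantees

**Theorem 3.2 (Estimation Error).** *In a linear MDP with identifiable dynamics, let the dataset have coverage $C$ and let $\beta\ge V_{\max}\sqrt d$. In both cases (A) and (B), for every state, goal and $k$,*

$$0\le V^\star-V_k\le\varepsilon+\gamma^kV_{\max},\qquad \varepsilon:=\frac{2\beta}{1-\gamma}\sqrt{\frac d{NC}}.$$

*In particular, $\beta=V_{\max}\sqrt d$ gives*

$$0\le V^\star-\widehat V\le\frac{2r_{\max}}{(1-\gamma)^2}\sqrt{\frac{d^2}{NC}}.$$

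The proof is in Appendix A.1. The last display is Equation 1 with $c=\zeta=1$. The larger penalty $\beta=cdV_{\max}\sqrt\zeta$ of Equation W31 recovers the $d^{3/2}$ bound of the original appendix.

The theorem is deterministic and makes no assumption on how the data were collected. If coverage holds with probability $1-\xi$, so does the conclusion, with no union bound over goals. This is possible because identifiability supplies the expectation in Equation 3 exactly. Indeed, a learner that also knew $r$ everywhere could compute $V^\star$ without data.

**Theorem 3.3 (One-Step Regret).** *Under the hypotheses of Theorem 3.2 with $\beta=V_{\max}\sqrt d$, with probability at least $1-\xi$,*

$$\mathrm{Reg}_1(T)\le\frac{2r_{\max}}{(1-\gamma)^2}\sqrt{\frac{d^2}{NC}}\;T+\frac{18\,dL\,r_{\max}}{1-\gamma}\sqrt T.$$

The proof is in Appendix A.2. The right side is that of Theorem W3.3 with $c=\zeta_1=1$ and $\zeta_2=81L^2$. No analysis of misspecified bandits is needed, because the conditional mean of $y_t$ is exactly linear in $x_t$.

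### 3.2. Limits of the Printed Statements

The following results explain our corrections. They play no part in the proofs of the two theorems.

**Proposition 3.4.** *There is a two-state linear MDP with identifiable dynamics, and a behavior policy, with the following properties. With the features of Equation 4, coverage is almost surely at least $1/3$ for large $N$, in either direction of the inequality. Yet backup (A), with any $\beta=o(\sqrt N)$, gives $V^\star-\widehat V\to1/4$ almost surely.*

Thus (L) cannot simply be dropped from case (A). Appendix A.3 gives the example.

**Proposition 3.5.** *Let $\gamma\ge3/4$ and $T\ge1/(1-\gamma)$. There are two MDPs, with $d=16$ and $r_{\max}=1$, that share their features, outcome sets, optimal value function and law of passive data. Both satisfy the hypotheses of Theorem 3.2 almost surely for large $N$, with $C$ independent of $N$. For every learner, in one of the two MDPs,*

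$$\Pr\Big[\mathrm{Reg}(T)\ge\frac{\sqrt T}{128(1-\gamma)^{3/2}}\Big]\ge\frac14.$$

The proof is in Appendix A.4. As $N\to\infty$, Theorem W3.3 would give $\mathrm{Reg}(T)=\widetilde O(\sqrt T/(1-\gamma))$. Taking $T=\lceil1/(1-\gamma)\rceil$ and $\gamma\to1$ contradicts it. Its offline term can nevertheless be retained.

**Proposition 3.6.** *Under the hypotheses of Theorem 3.2, take $\xi=1/T$. Compute the policy in Equation 5 at $t=1$, and recompute it only when $\det\Sigma_t$ has more than doubled. Then*

$$\mathbb E\,\mathrm{Reg}(T)\le\varepsilon T+\frac{35\,dL\,r_{\max}}{(1-\gamma)^2}\sqrt T.$$

The proof is in Appendix A.5. We do not close the gap of $(1-\gamma)^{-1/2}$ between the last two propositions.

## 4. Conclusion

Regression on pairs of states has no sampling noise. The estimation theorem of Wu et al. therefore needs no concentration, covering or contraction argument, and its stated dependence on $d$ follows directly. The resulting online bound holds at the stated rate for one-step regret, but no algorithm attains that rate for policy regret.

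## A. Missing Proofs

### A.1. Proof of Theorem 3.2

*Proof.* In both cases, $\mathbb TV_k-\widehat{\mathbb T}V_k=f-\Pi f$ for some $f=\phi^\top\nu$ with $\sqrt\lambda\|\nu\|\le\beta$: take $f=\mathbb TV_k$ in (A) and $f=r$ in (B). Each label $f(s_i,s_i')$ equals $\phi_i^\top\nu$ exactly, so $\Pi f=\phi^\top\Lambda^{-1}(\Lambda-\lambda I)\nu$. By Cauchy–Schwarz and $\Lambda\succeq\lambda I$,

$$|f-\Pi f|=\lambda|\phi^\top\Lambda^{-1}\nu|\le\sqrt\lambda\,\|\nu\|\,\|\phi\|_{\Lambda^{-1}}\le\Gamma.$$

Hence the integrand in Equation 3 lies between $\mathbb TV_k-2\Gamma$ and $\mathbb TV_k$. By identifiability, the maximum over $z$ is a maximum over actions. With $u(s)=\mathbb E_{s'\sim P^\star(\cdot|s)}\Gamma(s,s')$, this gives

$$r+\gamma P^\star V_k-2u\le V_{k+1}\le\mathcal BV_k.$$

The positive part preserves both inequalities because $\mathcal BV_k\ge0$. The right inequality and monotonicity of $\mathcal B$ keep $V_k\le V^\star$. The left one says that $V^\star-V_{k+1}\le2u+\gamma P^\star(V^\star-V_k)$. By induction,

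$$0\le(V^\star-V_k)(s)\le2\sum_{t\ge0}\gamma^t\big((P^\star)^tu\big)(s)+\gamma^kV_{\max}=\frac{2\beta}{1-\gamma}\,\mathbb E_{\rho_s}\|\phi\|_{\Lambda^{-1}}+\gamma^kV_{\max}.$$

Finally, coverage gives $\mathbb E_{\rho_s}[\phi\phi^\top]\preceq\Lambda/(NC)$. By Cauchy–Schwarz,

$$\big(\mathbb E_{\rho_s}\|\phi\|_{\Lambda^{-1}}\big)^2\le\operatorname{Tr}\big(\Lambda^{-1}\mathbb E_{\rho_s}[\phi\phi^\top]\big)\le\frac d{NC}.\qquad\square$$

### A.2. Proof of Theorem 3.3

*Proof.* Condition on the dataset, so that $\widehat V:\mathcal S\to[0,V_{\max}]$ is fixed. Put $w=\sqrt2\,\big(\gamma\int\widehat V(s')\mu(s')\,ds',\ V_{\max}\big)$. Then

$$x^\top w=r+\gamma\mathcal P\widehat V-\widehat V,\qquad\|x\|\le1,\qquad\|w\|\le V_{\max}\sqrt{2m}.$$

In particular, $\log\det\Sigma_t\le m\log(1+T)\le mL$ for $t\le T+1$.

**Confidence.** Given the history through $a_t$, the variable $\eta_t=(y_t-x_t^\top w)/V_{\max}$ has mean zero and lies in an interval of length $1$. Let $M_t=\sum_{i<t}\eta_ix_i$. Hoeffding's lemma, applied successively, gives for each $v\in\mathbb R^m$

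$$\mathbb E\exp\big(v^\top M_t-\tfrac12v^\top(\Sigma_t-I)v\big)\le1.$$

Integrating over $v\sim\mathcal N(0,I)$ yields

$$\mathbb E\big[(\det\Sigma_t)^{-1/2}\exp\big(\tfrac12\|M_t\|^2_{\Sigma_t^{-1}}\big)\big]\le1.$$

By Markov's inequality and a union bound, with probability at least $1-\xi$ we have $\|M_t\|^2_{\Sigma_t^{-1}}\le(m+2)L\le2mL$ for all $t\le T$. Since $\widehat w_t-w=\Sigma_t^{-1}(V_{\max}M_t-w)$, it follows that $\|\widehat w_t-w\|_{\Sigma_t}\le b$. The index in Equation 5 therefore lies between $x^\top w$ and $x^\top w+2b\|x\|_{\Sigma_t^{-1}}$. So an action chosen by that rule satisfies

$$\max_ax(s_t,a)^\top w-x_t^\top w\le2b\|x_t\|_{\Sigma_t^{-1}}. \tag{6}$$

**Summation.** We have $\det\Sigma_{t+1}=(1+\|x_t\|^2_{\Sigma_t^{-1}})\det\Sigma_t$, and $h\le2\log(1+h)$ for $h\in[0,1]$. Thus $\sum_t\|x_t\|^2_{\Sigma_t^{-1}}\le2mL$, and

$$2b\sum_t\|x_t\|_{\Sigma_t^{-1}}\le2b\sqrt{2mLT}\le12\sqrt2\,dLV_{\max}\sqrt T. \tag{7}$$

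By Theorem 3.2, $Q^\star-\widehat V-x^\top w=\gamma\mathcal P(V^\star-\widehat V)\in[0,\varepsilon]$. Hence $V^\star(s_t)-Q^\star(s_t,a_t)$ exceeds the left side of Equation 6 by at most $\varepsilon$. Now sum over $t$. The first action costs at most $V_{\max}$, and $12\sqrt2+1<18$. $\square$

### A.3. Proof of Proposition 3.4

*Proof.* Let $\mathcal S=\mathcal A=\{0,1\}$, $\gamma=1/2$, and $r(s)=s$ for every goal. The next state equals the action with probability $3/4$. The features $\varphi(s)=e_s$ and $\psi(s,a)=e_a$, padded with zeros to $d=4$, satisfy Definition 2.1. The outcome sets are given to the learner.

Here $\pi^\star\equiv1$ and $V^\star(s)=s+3/4$. Equation 4 becomes $\phi(s,s')=(e_s,e_1)$, which does not depend on $s'$. In particular, $\mathbb TV^\star$ is not linear in $\phi$, contrary to Lemma WF.4.

Collect data with uniformly random actions, so that successive states are independent fair bits. Both states eventually have frequency at least $1/3$, which gives Equation 2. The printed Equation W4 holds with $C=1/2$: both policies give the same features at $t=0$, and afterwards their state laws are $(1/4,3/4)$ and $(1/2,1/2)$.

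The two feature vectors are linearly independent, and each occurs about $N/2$ times. The update therefore has the form

$$V\mapsto\big[A_N(r+\tfrac12\widehat PV)-\Gamma\big]_+,$$

where $\widehat P$ is the empirical transition matrix, the ridge shrinkage matrix $A_N$ tends to $I$, and $\Gamma=O(\beta/\sqrt N)\to0$. For large $N$ this is a $2/3$-contraction in the supremum norm. Its fixed point tends to that of $V\mapsto[r+(V(0)+V(1))/4]_+$, which is $V(s)=s+1/2$. $\square$

### A.4. Proof of Proposition 3.5

*Proof.* Put $p=1-\gamma$ and $\delta=\frac12\sqrt{p/T}\le p$. For $j\in\{0,1\}$, the MDP $\mathcal M_j$ has $\mathcal S=\mathcal A=\{0,1\}$ and $r(s)=s$ for every goal. State $1$ moves to $0$ with probability $p$. State $0$ moves to $1$ with probability $p+\delta\mathbf 1\{a=j\}$. Otherwise the state is unchanged.

**Hypotheses.** One-hot features $\varphi,\psi$, padded to $d=16$, satisfy Definition 2.1. Take $\phi=(e_s,e_{s'})$, which is Equation 4 up to the placement of coordinates. It satisfies (L) with $\nu_k=(r,\gamma V_k)$. The MDPs differ only in the names of the actions. They therefore share their outcome sets, $V^\star$, and the law of data from the uniform policy. All four transitions have positive limiting frequency, which gives Equation 2. Every transition probability is at least $p$, so Equation W4 also holds, with $C=p^2$.

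**Cost of a wrong policy.** Suppose $\pi(j|0)=q$ in $\mathcal M_j$. Solving the two Bellman equations gives

$$V^\pi(1)=\frac1p-\gamma D_q,\qquad V^\pi(0)=\frac1p-(1+\gamma)D_q,\qquad D_q=\frac1{p+2\gamma p+\gamma\delta q}\ge\frac1{4p}.$$

At either state, therefore,

$$V^\star-V^\pi\ge\gamma(D_q-D_1)=\gamma^2\delta(1-q)D_qD_1\ge\frac{\delta(1-q)}{32p^2}. \tag{8}$$

**Indistinguishability.** Let $\mathbb P_j$ be the joint law of the data and the online history in $\mathcal M_j$. The inequality $\mathrm{KL}(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(\alpha'))\le(\alpha-\alpha')^2/(\alpha'(1-\alpha'))$ and the chain rule give $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2T\delta^2/p=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $E=\{\sum_t\pi_t(1|0)\le T/2\}$. Then $\mathbb P_1(E)+\mathbb P_0(E^c)\ge1/2$. So for some $j$, with $\mathbb P_j$-probability at least $1/4$, we have $\sum_t(1-\pi_t(j|0))\ge T/2$. On this event, Equation 8 gives

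$$\mathrm{Reg}(T)\ge\frac{\delta T}{64p^2}=\frac{\sqrt T}{128p^{3/2}}.\qquad\square$$

### A.5. Proof of Proposition 3.6

The switching rule is from Abbasi-Yadkori et al. (2011), and the telescoping follows Zhou et al. (2021). The inequality $\widehat V\le\mathcal B\widehat V$ is the improvability property of Cheng et al. (2021).

*Proof.* Let $W_n=\sup_{k\ge n}V_k$, which decreases to $\widehat V$. Appendix A.1 gives $W_{n+1}\le\mathcal BW_n$. Also $|\mathcal BW_n-\mathcal B\widehat V|\le\int(W_n-\widehat V)\|\mu\|\to0$ by dominated convergence. Thus $\widehat V\le\mathcal B\widehat V$, that is, $\max_ax(s,a)^\top w\ge0$ for every $s$.

Let $\tau\le t$ be the last time the policy was computed. The eigenvalues of $\Sigma_\tau^{-1}\Sigma_t$ are at least $1$ and have product at most $2$, so $\Sigma_t\preceq2\Sigma_\tau$. On the confidence event, Equation 6 therefore holds with an extra factor $\sqrt2$. Off that event, which has probability at most $1/T$, we use $-x_t^\top w\le V_{\max}$. Equation 7 now gives

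$$\mathbb E\sum_t(-x_t^\top w)\le24\,dLV_{\max}\sqrt T+V_{\max}.$$

Put $U_t=\widehat V-V^{\pi_t}$. The Bellman equation gives $U_t(s_t)=-x_t^\top w+\gamma(\mathcal PU_t)(s_t,a_t)$, so

$$(1-\gamma)\,\mathbb E\sum_tU_t(s_t)=\mathbb E\sum_t(-x_t^\top w)+\gamma\,\mathbb E\sum_t\big[U_t(s_{t+1})-U_t(s_t)\big].$$

The last sum telescopes to at most $2V_{\max}$ on each interval between recomputations. There are at most $1+\log_2\det\Sigma_T\le5dL$ such intervals. The right side is thus at most $35\,dLV_{\max}\sqrt T$. Theorem 3.2 gives $V^\star-V^{\pi_t}\le\varepsilon+U_t$, and the claim follows. $\square$
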